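\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\eps{\varepsilon}
\def\EE{{\sf E}}
\def\NN{{\mathbb N}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\ii{{\mathrm i}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cO{{\mathcal O}}
\def\cU{{\mathcal U}}
\def\cI{{\mathcal I}}
\def\cN{{\mathcal N}}

\title[Limits of Bias Reduction by Weak Metrics]
{Limits of Bias Reduction by Bi-Lipschitz Weak Metrics in Nearest-neighbor Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The choice of a metric for the nearest-neighbor entropy estimator is studied for H\"older Gibbs sources of full support and for all weak metrics bi-Lipschitz equivalent to the standard one. It is shown that every such source has a metric that makes the estimator exactly unbiased, but that no metric does nearly as well on an open set of sources. Fix the open set and the bi-Lipschitz constant. If a metric reads $m\ge C$ symbols and is used for all sample sizes $N\le n\le N^2$, where $N\ge m^C$, then its worst-case bias is at least $m^{-C}$. When $m$ is a large multiple of $\log N$, the best worst-case bias over a H\"older ball and these sample sizes lies between two negative powers of $\log N$. For each fixed metric, a generic source admits no bound $O(n^{-c})$ on the bias that is valid for all $m\ge c'\log n$.
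\end{abstract}

\maketitle

\section{Introduction}

We consider estimation of the entropy rate $h$ of an unknown finite-alphabet source from $n+1$ independent strings. The nearest-neighbor method, which goes back to Grassberger~\cite{Gr}, does this without fitting a model. The estimator $\eta_n^{(k,m)}$ of $1/h$, defined in~\eqref{eta} below, compares the distances from each string to its $k$th and $(k+1)$st nearest neighbors. It reads $m$ symbols of each string, usually $m=O(\log n)$. Its mean squared error is the sum of its variance and its squared bias, and the bias is the harder term.

We first recall what is known about it. For the standard metric and Markov measures, Timofeev~\cite{Ti10} calculated the asymptotic bias. It oscillates periodically in $\log n$ when the logarithms of the transition probabilities are commensurable, and vanishes otherwise. The same alternative is familiar in the analysis of tries, where the remainder in the second case can decay very slowly~\cite{FRV,RV}.

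Timofeev and Kaltchenko~\cite{TK} proposed to reach a mean squared error $O(n^{-c})$ by changing the metric. They introduced a family of weak metrics, bi-Lipschitz equivalent to the standard one and indexed by a monotone function. They found a member of the family that removes the bias for the symmetric Bernoulli measure, and left the general case open.

Selection of the metric was studied further in~\cite{Ti13}. In~\cite{Ti17,Ti19}, unbiased estimators of this type were obtained for a special binary Bernoulli measure.

Our objective is to find out how much can be gained in this way. We allow every weak metric bi-Lipschitz equivalent to the standard one, with no self-similarity or continuity assumption. The sources are H\"older Gibbs measures of full support, which include all Markov measures with positive transition probabilities. The answer has three parts.

First, every such source has its own metric on infinite sequences for which the estimator is exactly unbiased for all $n>k$ (Theorem~\ref{exact}).

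Second, suppose that we only know a H\"older ball containing the source. Then one metric, reading $O(\log N)$ symbols, gives bias at most $(\log N)^{-c}$ for all $N\le n\le N^2$ (Theorem~\ref{upper}).

Third, this cannot be improved except for the value of $c$. This is our main result, Theorem~\ref{main}. Fix a bi-Lipschitz constant and a nonempty open set of sources. Then for every metric reading $m\ge C$ symbols and every $N\ge m^C$, the bias is at least $m^{-C}$ for some source in the set and some $n\in[N,N^2]$. A power-law bound on this range therefore requires strings whose length is a power of $N$. The failure of power-law bounds is also generic among individual sources (Corollary~\ref{generic}).

By the first result, no single source can prove the third. Moreover, a metric can learn a good deal about the source from the two strings it compares. We therefore perturb a Markov source by random signs attached to contexts too long to be repeated within one string. Such perturbations are standard in lower bounds for nonlinear functionals~\cite{BM}. Here we use them to turn a small bias into an infinite family of identities for the lengths of common prefixes of neighbors. These identities force an analytic function to have a zero of infinite order. The last step resembles the fact that a compactly supported function of nonzero integral cannot satisfy the Strang--Fix conditions~\cite{SF} of every order.

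The plan of the paper is the following.
\begin{itemize}
\item Section~\ref{Not} defines the sources, the metrics and the estimator.
\item Section~\ref{Met} constructs the metrics for the two positive results.
\item Section~\ref{NN} derives the identities implied by a small bias.
\item Section~\ref{Est} proves the lower bound and its corollaries.
\end{itemize}

\section{Notation and Definitions}\label{Not}

Let $A$ be a finite alphabet with $|A|\ge2$, and let $\Omega=A^{\NN}$. We write $x_i^j=x_i\dots x_j$, $|w|$ for the length of a word $w$, and $[w]$ for its cylinder. For a measure $\mu$, put $\mu(w)=\mu([w])$ and $S_\mu(w)=-\log\mu(w)$. Logarithms are natural. Positive constants $c,C$ may change from line to line.

Fix $0<\theta<1$. A \emph{kernel} $g(a|z)$ is a probability distribution on $A$ depending on a left-infinite past $z$. Let $\operatorname{var}_jg$ be the supremum of $|g(a|z)-g(a|z')|$ over all $a$ and all pasts with the same last $j$ letters. Let $\cG$ be the set of strictly positive kernels with $\operatorname{var}_jg=o(\theta^j)$, with the topology of the norm
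$$
\|g\|=\sup|g|+\sup_{j\ge0}\theta^{-j}\operatorname{var}_jg .
$$
This is a Baire space. Freezing the remote past shows that Markov kernels are dense in it. Every $g\in\cG$ has a unique stationary measure $\mu$, which we identify with $g$. The probabilities $\mu(w)$ and the entropy $h(\mu)=-\EE_\mu\log g$ are continuous on $\cG$.

For $0<\delta<1/|A|$ and $D>0$, a \emph{H\"older ball} is a set
$$
\cK=\{g\in\cG:\ g\ge\delta,\ \operatorname{var}_jg\le D\theta^j\text{ for all }j\}.
$$
It has nonempty interior, and every source in $\cG$ lies in some such set. For $\mu\in\cK$, appending a letter increases $S_\mu$ by an amount between $\delta$ and $\log(1/\delta)$.

Let $\ell(x,y)$ be the length of the longest common prefix of $x,y\in A^m$, where $m\le\infty$ and $A^\infty=\Omega$. We write a metric as $\rho=e^{-\alpha}$, and also refer to $\alpha$ as the metric. We say that $\alpha$ has \emph{distortion} $L\in\NN$ if
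\begin{equation}\label{dist}
\ell(x,y)\le\alpha(x,y)\le\ell(x,y)+L .
\end{equation}
If $\alpha$ is symmetric, then $\rho$ is a weak metric: it satisfies the triangle inequality up to a constant factor. For finite $m$, its diagonal values are of order $e^{-m}$, as for the truncations in~\cite{TK}. All metrics of~\cite{TK}, and their truncations, satisfy~\eqref{dist} with $L=1$.

Let $\boldsymbol\xi_0,\dots,\boldsymbol\xi_n$ be independent strings of length $m$ with law $\mu$, and let $\max^{(k)}$ denote the $k$th largest value. For $1\le k<n$, put
\begin{equation}\label{eta}
r_n^{(k,m)}=\frac1{n+1}\sum_{j=0}^n{\max_{i:\,i\ne j}}^{(k)}\alpha(\boldsymbol\xi_j,\boldsymbol\xi_i),
\qquad
\eta_n^{(k,m)}=k\bigl(r_n^{(k,m)}-r_n^{(k+1,m)}\bigr).
\end{equation}
Adding a constant to $\alpha$ does not change $\eta_n^{(k,m)}$. So~\eqref{dist} covers every metric bi-Lipschitz equivalent to $e^{-\ell}$.

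\medskip
\noindent{\bf Problem Statement:} For a given distortion $L$ and length $m$, choose $\alpha$ so that the bias $\EE_\mu\eta_n^{(k,m)}-1/h(\mu)$ is as small as possible over a class of sources and a range of sample sizes.
\medskip

Let $B(x,v)=\{y:\alpha(x,y)>v\}$ and $\psi_n(F)=k\binom nkF^k(1-F)^{n-k}$. The gap between the $k$th and $(k+1)$st largest of $n$ numbers is the length of the set of $v$ exceeded by exactly $k$ of them. This and the beta integral give
\begin{equation}\label{mean}
\EE_\mu\eta_n^{(k,m)}=\int_\RR\EE_\mu\,\psi_n\bigl(\mu(B(x,v))\bigr)\,dv,
\qquad \int_0^\infty\psi_n(e^{-u})\,du=1 .
\end{equation}

Put $t=t(v)=\max(0,\lfloor v\rfloor-L)$. If $\mu\in\cK$ and $B(x,v)\ne\emptyset$, then
\begin{equation}\label{ball}
B(x,v)\subset[x_1^t],\qquad -\log\mu(B(x,v))=S_\mu(x_1^t)+O(1).
\end{equation}
Indeed, for $0\le v<m$ the ball contains $[x_1^{\lfloor v\rfloor+1}]$, and for $v\ge m$ we have $m-t\le L$. In particular, for each $x$, the set of $v\ge0$ for which $-\log\mu(B(x,v))$ lies in a given unit interval has bounded length.

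\section{Metrics Matched to a Source}\label{Met}

In this section constants depend only on $\cK$ and, in Theorem~\ref{upper}, on $k$.

\begin{lemma}\label{mart}
For $\nu\in\cK$ there is a function $M$ on words such that $M(x_1^t)$ is a $\nu$-martingale starting at $0$ and
$$
|M(w)-S_\nu(w)+h(\nu)|w||\le C .
$$
\end{lemma}

\begin{proof}
We use the standard coupling bound for chains with exponentially decaying variations (see~\cite{BFG}). Two chains with the same kernel in $\cK$ and arbitrary pasts can be coupled so that they disagree somewhere after time $j$ with probability at most $Ce^{-cj}$.

The $j$th increment of $S_\nu$ after a prefix $w$ and the corresponding value of $-\log g$ are within $C\theta^{j/2}$ of the same bounded function of the last $\lceil j/2\rceil$ letters. So the conditional mean of this increment is $h(\nu)+O(e^{-cj})$. We can therefore take
$$
M(w)=\lim_{t\to\infty}\bigl(\EE_\nu[S_\nu(x_1^t)\mid w]-\EE_\nu S_\nu(x_1^t)\bigr).\qedhere
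$$
\end{proof}

\begin{theorem}\label{exact}
For every $\nu\in\cK$ there is a symmetric $\alpha_\nu$ on $\Omega\times\Omega$, with distortion bounded in terms of $\cK$, such that
$$
\EE_\nu\eta_n^{(k,\infty)}=1/h(\nu)\qquad\text{for all }n>k\ge1 .
$$
\end{theorem}

\begin{proof}
We first construct symmetric neighborhoods of measure exactly $e^{-u}$, and then assign radii to them.

Let $Q$ be a large constant. For $j\ge0$, let $w_j=w_j(x)$ be the shortest prefix of $x$ with $S_\nu\ge jQ$. These prefixes define nested partitions of $\Omega$, and $\delta e^{-jQ}\le\nu(w_j)\le e^{-jQ}$. Put $u_0=0$ and $u_j=(j-\frac12)Q$ for $j\ge1$.

We define symmetric functions $P_j(x,y)\in[0,1]$ with $\int P_j(x,y)\,d\nu(y)=e^{-u_j}$. Let $P_0=1$. For $j\ge1$, let $P_j=1$ if $w_j(x)=w_j(y)$, and $P_j=0$ if $w_{j-1}(x)\ne w_{j-1}(y)$. It remains to consider a cell of level $j-1$, of mass $p$, whose subcells have masses $p_i$. Between distinct subcells $i,i'$, put $P_j=c_i+c_{i'}$. With $d=e^{-u_j}$ and $\bar c=\sum p_ic_i$, the required equations are $p_i+c_i(p-2p_i)+\bar c=d$. Their solution is
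$$
c_i=\frac{d-p_i-\bar c}{p-2p_i},\qquad
\bar c=\Bigl(1+\sum_i\frac{p_i}{p-2p_i}\Bigr)^{-1}\sum_i\frac{p_i(d-p_i)}{p-2p_i}.
$$
As $Q\to\infty$, both $p_i/d$ and $d/p$ tend to $0$ uniformly. Hence $c_i=(\frac12+o(1))d/p$, which lies in $[0,\frac12]$ for large $Q$.

By construction, $P_{j+1}\le P_j$. For $u_j\le u\le u_{j+1}$, let $P^u$ be the convex combination of $P_j$ and $P_{j+1}$ with integral $e^{-u}$. Then $P^u$ is continuous and nonincreasing in $u$.

Let $U_j(x)$ be the value at $x$ of the lexicographic distribution function of $\nu(\cdot\mid w_j(x))$. For $x\ne y$, let $j$ be the largest index with $w_j(x)=w_j(y)$. Let $U(x,y)$ be the fractional part of $U_{j+1}(x)+U_{j+1}(y)$, and put
$$
u^*(x,y)=\sup\{u:P^u(x,y)>U(x,y)\}\in[u_j,u_{j+2}].
$$
This function is symmetric. For fixed $x$ and $y$ ranging over the cell $[w_{j+1}(y)]$, the value $P^u(x,y)$ is constant and $U(x,y)$ is uniform. Therefore
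\begin{equation}\label{regular}
\nu\{y:u^*(x,y)>u\}=e^{-u}\qquad\text{for all }x\text{ and all }u\ge0 .
\end{equation}

Write $h=h(\nu)$. Let $V_x$ be the continuous function with $V_x(0)=0$, with slope $1/h$ on $[0,u_2]$, and with slope
$$
\varkappa_j=\frac1h\Bigl(1-\frac{M(w_j)-M(w_{j-1})}Q\Bigr)=\frac{|w_j|-|w_{j-1}|+O(1)}Q
$$
on $[u_{j+1},u_{j+2}]$ for $j\ge1$. The $O(1)$ is independent of $Q$. So we can fix $Q$ such that all slopes lie between two positive constants.

The restriction of $V_x$ to $[0,u_{j+2}]$ depends only on $w_j(x)$, and
$$
V_x(u_{j+2})=\bigl(u_{j+2}-M(w_j)\bigr)/h=|w_j|+O(1).
$$
Thus $\alpha_\nu(x,y)=V_x(u^*(x,y))$, with $\alpha_\nu(x,x)=\infty$, is symmetric and equals $\ell(x,y)+O(1)$. The stopping times $|w_j|$ are bounded, so $\EE_\nu[\varkappa_j\mid w_{j-1}]=1/h$. Substituting $v=V_x(u)$ in~\eqref{mean} and using~\eqref{regular}, we obtain
$$
\EE_\nu\eta_n^{(k,\infty)}=\int_0^\infty\psi_n(e^{-u})\,\EE_\nu V_x'(u)\,du=\frac1h .\qedhere
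$$
\end{proof}

If the source is unknown, two close strings can estimate it from their common prefix.

\begin{theorem}\label{upper}
For each $\cK$ and $k$ there are $L_0,C_0,c>0$ with the following property. For all large $N$ and all finite $m\ge C_0\log N$, there is a symmetric $\alpha$ on $A^m\times A^m$ with distortion $L_0$ such that
$$
\bigl|\EE_\mu\eta_n^{(k,m)}-1/h(\mu)\bigr|\le(\log N)^{-c}
\qquad(\mu\in\cK,\ N\le n\le N^2).
$$
\end{theorem}

\begin{proof}
Let $t_0$ and $r$ be the largest integers with $\delta^{t_0}\ge N^{-1/2}$ and $\delta^r\ge t_0^{-1/8}$. Put $\eps=2(t_0^{-1/8}+D\theta^r)$. It suffices to obtain bias $O(\eps)$.

For $z\in A^{t_0}$, choose $\nu_z\in\cK$ whose kernel is uniformly within $\eps/2$ of the empirical transition probabilities of order $r$ in $z$. If there is none, choose any $\nu_z\in\cK$. By Azuma's inequality and a union bound, the following two statements hold with $\mu$-probability $1-O(\eps)$. Every $w\in A^r$ occurs as a context at least $t_0^{3/4}$ times in $z$ (consider disjoint blocks of length $r$). All the martingale sums
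$$
\sum_{r<i\le t_0}1\{z_{i-r}^{i-1}=w\}\bigl(1\{z_i=a\}-\mu(a|z_1^{i-1})\bigr)
$$
have modulus at most $t_0^{5/8}$. For such $z$, the measure $\mu$ is itself a possible choice of $\nu_z$. Hence $\nu=\nu_z$ satisfies
\begin{equation}\label{close}
|\mu(a|w)-\nu(a|w)|\le\eps\qquad(|w|\ge r).
\end{equation}

Extend each $x\in A^m$ to $\bar x\in\Omega$ by repeating a fixed letter. If $t_0\le\ell(x,y)<m$, put $\alpha(x,y)=\alpha_{\nu_z}(\bar x,\bar y)$ with $z=x_1^{t_0}$. Otherwise put $\alpha=\ell$. Then $\alpha$ is symmetric and $\alpha=\ell+O(1)$.

The function $\psi_n(e^{-u})$ and its derivative are $O(e^{-|u-\log n|})$. By~\eqref{ball}, the integral over $v$ in~\eqref{mean} is bounded for every $x$. So prefixes violating~\eqref{close} contribute $O(\eps)$. Also, if $C_0$ is large, the ranges $v\le t_0+O(1)$ and $v\ge m/3-O(1)$ contribute $O(N^{-1/2})$.

Fix $z$ satisfying~\eqref{close}, and use the notation of the preceding proof for $\nu=\nu_z$. We need only consider indices $j$ with $t_0+C\le|w_{j-1}|\le m/3$. For $u\in[u_{j+1},u_{j+2}]$, the set $\{y:u^*(\bar x,y)>u\}$ is a union of boundedly many lexicographic intervals in $[w_{j-1}]$. Its conditional $\nu$-measure is bounded below.

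By~\eqref{close}, the distribution functions of $\mu(\cdot\mid w_{j-1})$ and $\nu(\cdot\mid w_{j-1})$ differ by $O(\eps\sum_ii(1-\delta)^i)=O(\eps)$. Replacing $y$ by $\overline{y_1^m}$ costs $O((1-\delta)^{m/2})$. Hence
$$
-\log\mu\bigl(B(x,V_{\bar x}(u))\bigr)=u+b_j+O(\eps),\qquad b_j=S_\mu(w_{j-1})-S_\nu(w_{j-1}).
$$
So the integral over $v$ equals $\sum_j\varkappa_jI_j+O(\eps)$, where
$$
I_j=\int_{u_{j+1}+b_j}^{u_{j+2}+b_j}\psi_n(e^{-u})\,du .
$$
Since $b_{j+1}-b_j=O(\eps)$, consecutive intervals of integration have gaps or overlaps of length $O(\eps)$. Thus $\sum_jI_j=1+O(\eps)$.

Both $I_j$ and the restriction on $j$ are determined by $w_{j-1}$. By~\eqref{close}, $\EE_\mu[\varkappa_j\mid w_{j-1}]=1/h(\nu)+O(\eps)$. So the conditional mean of the integral, given $z$, is $1/h(\nu)+O(\eps)$.

Finally, by~\eqref{close}, both $\EE_\mu M(x_1^t)/t$ and $(S_\mu-S_\nu)(x_1^t)/t$ are $O(\eps)$ for large $t$. Lemma~\ref{mart} then gives $h(\nu)=h(\mu)+O(\eps)$.
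\end{proof}

\section{Nearest-neighbor Statistics of Perturbed Sources}\label{NN}

Fix a nonempty open set $\cO\subset\cG$ and a distortion $L$.

\begin{lemma}\label{lattice}
There are a Markov measure $\mu_0\in\cO$ of some order $r\ge1$, a number $\tau>0$ and a function $\phi:A^{r+1}\to\tau\ZZ$ such that
$$
S_{\mu_0}(w)=\sum_{r<d\le|w|}\phi(w_{d-r}^d)+O(1).
$$
\end{lemma}

\begin{proof}
Take a Markov kernel $p\in\cO$ and approximate $-\log p$ by a positive rational-valued function $\phi_0$. Choose $s$ close to $1$ so that the matrix on $A^r$ with entries $e^{-s\phi_0}$ has Perron root $1$. Conjugating this matrix by its positive right eigenvector gives a kernel close to $p$. The eigenvector terms telescope, so we can take $\phi=s\phi_0$.
\end{proof}

We fix this measure and write $S=S_{\mu_0}$, $h=h(\mu_0)$, $\omega=2\pi/\tau$, and $\EE_0$ for its expectation. Constants may depend on $\mu_0$ and $L$.

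In the rest of this section we assume that there is a sequence of quadruples $(m,N,k,\alpha)$, where $k\le m^2$ and $\alpha$ has distortion $L$ on $A^m\times A^m$, such that
\begin{equation}\label{hyp}
m\to\infty,\qquad \frac{\log N}{\log m}\to\infty,\qquad \frac{\log(1/\beta_0)}{\log m}\to\infty .
\end{equation}
Here $\beta_0$ is the supremum of $|\EE_\mu\eta_n^{(k,m)}-1/h(\mu)|$ over Markov $\mu\in\cO$ and $N\le n\le N^2$. Section~\ref{Est} shows that this is impossible.

All limits are taken along the sequence. A quantity is \emph{negligible} if it is $O(m^{-a})$ for every $a$. Put $T=\log N$ and $\beta=\beta_0+e^{-c_0T}$, where $c_0=\min(1/8,\omega^2/2)$. By~\eqref{hyp}, we can choose integers $R,K$ with
\begin{equation}\label{scales}
\log m=o(R),\qquad R=o(K),\qquad K=o(\log(1/\beta)).
\end{equation}
Then $K=o(T)$, and $e^{-cR}$ and $\beta e^{CK}$ are negligible for all fixed $c,C>0$.

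\subsection{Test functions}
Let $G(u)=\exp(-(u-3T/2)^2/(2T))$. A \emph{test function} is a function
$$
\chi(u)=p(u)e^{\ii\omega u}G(u),
$$
where $p$ is a polynomial of fixed degree with coefficients of size at most $m^{O(1)}$. Put
$$
\cU_\mu(\chi)=\int_0^{m+L}\EE_\mu\,\chi\bigl(-\log\mu(B(x,v))\bigr)\,dv .
$$
Here and below, integrands are zero when $B(x,v)$ is empty.

\begin{lemma}\label{test}
Eventually $m\ge1.9\,T/h$. For every test function, $|\cU_\mu(\chi)|\le m^{O(1)}\beta$ uniformly over Markov $\mu\in\cO$.
\end{lemma}

\begin{proof}
Suppose that $m<1.9\,T/h$ along a subsequence. By Lemma~\ref{mart} and Azuma's inequality, $S(x_1^m)\le1.95\,T$ outside an event of probability $e^{-cT}$. When this holds, \eqref{ball} shows that every nonempty ball around $x$ has measure at least $cN^{-1.95}$. Since $k,m=N^{o(1)}$, formula~\eqref{mean} gives $\EE_0\eta^{(k,m)}_{N^2}\to0$. This contradicts $\beta_0\to0$.

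In particular, $T=O(m)$. So test functions are bounded by $m^{O(1)}$, and their derivatives are test functions.

Let $\Psi(s)=\exp(ks-e^s)/\Gamma(k)$. For $T\le s\le2T$ and $n=\lfloor e^s\rfloor$, we have
$$
|\psi_n(e^{-u})-\Psi(s-u)|\le m^{O(1)}N^{-1/2}\qquad(u\ge0).
$$
If $ne^{-u}\le n^{1/4}$, this follows from Le Cam's bound $ne^{-2u}$ for the Poisson approximation. Otherwise both terms are $O(e^{-cn^{1/4}})$. Hence
\begin{equation}\label{flat}
\bigl|\cU_\mu(\Psi(s-\cdot))-1/h(\mu)\bigr|\le m^{O(1)}\beta\qquad(T\le s\le2T).
\end{equation}
For all $s$, we have $0\le\cU_\mu(\Psi(s-\cdot))\le k(m+L)$. By~\eqref{flat}, also $1/h(\mu)\le m^{O(1)}$.

The Fourier transform $\hat\chi(\xi)=\int\chi(u)e^{-\ii\xi u}du$ is a polynomial with coefficients $m^{O(1)}$ times $\exp(-3\ii T\xi/2-T(\xi-\omega)^2/2)$. Define $\varphi$ by
$$
\hat\varphi(\xi)=\hat\chi(\xi)\,\Gamma(k)/\Gamma(k+\ii\xi).
$$
Then $\chi(u)=\int\varphi(s)\Psi(s-u)\,ds$. In the strip $|\Im\xi|\le\frac12$, we have $|\Gamma(k)/\Gamma(k+\ii\xi)|\le Cke^{2|\xi|}$. Fourier inversion along the lines $\Im\xi=0,\pm\frac12$ gives
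$$
|\varphi(s)|\le m^{O(1)}\min\bigl(1,\ e^{T/8-|s-3T/2|/2}\bigr).
$$
So the integral of $|\varphi|$ outside $[T,2T]$ is at most $m^{O(1)}e^{-T/8}$. Also $|\int\varphi|=|\hat\chi(0)|\le m^{O(1)}e^{-\omega^2T/2}$. Integrating~\eqref{flat} against $\varphi$ proves the lemma.
\end{proof}

\subsection{Random perturbations}
Call a function of a word \emph{centered} if it has zero $\mu_0$-expectation given all but the first two letters, and also given all but the last two letters.

Fix $j\ge1$. For each \emph{type} $q=1,\dots,j$, take an integer $0\le s_q=O(R)$ and a centered function $f_q=O(1)$ on $A^{K+s_q+1}$. The \emph{window} $(q,d)$ is the interval $[d-K-s_q,d]$. Its \emph{core} is obtained by deleting two positions at each end. Windows $(q',d')$ and $(q,d)$ with $d'\le d$ are \emph{separated} if $d-d'>s_q+R$. In that case both their right ends and their left ends are more than $R$ apart.

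Assign to every word in $A^R$ a random sign and a random label, all independently. The signs are symmetric. A label equals each of $1,\dots,j$ with probability $1/K$, and is $0$ otherwise. We call this assignment the \emph{table}. In a string $x$, the sign and the label at position $i$ are those of $x_{i-R+1}^i$.

Let $\sigma_d$ be the sign at position $d-2$. Call $(q,d)$ \emph{active} if the label at $d-R$ is $q$ and the preceding $s_q+R$ labels are $0$. Given the table, activity and sign are determined by the letters in the core. Distinct active windows are separated.

For a finite interval $I\subset\ZZ$ and $\epsilon=(\epsilon_1,\dots,\epsilon_j)$, put
\begin{equation}\label{pert}
\mu_\epsilon(x_I)=\mu_0(x_I)\Lambda(x_I),\qquad
\Lambda(x_I)=\prod_{(q,d)\text{ active}}\bigl(1+\epsilon_q\sigma_df_{q,d}(x_I)\bigr),
\end{equation}
where $f_{q,d}(x_I)=\EE_0[f_q(x_{d-K-s_q}^d)\mid x_I]$. By centering and the Markov property, $f_{q,d}(x_I)=0$ unless $I$ contains the whole window except possibly its two endpoints. In the latter case $f_{q,d}$ depends only on letters in the window. So~\eqref{pert} is well defined.

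\begin{lemma}\label{source}
Eventually, for every table and all $|\epsilon_q|\le\theta^{3K}$, formula~\eqref{pert} defines a stationary Markov measure in $\cO$.
\end{lemma}

\begin{proof}
Let $i$ be the last position of $I$. Only factors with $d\in\{i,i+1\}$ can depend on $x_i$. At most one of them is active, and its activity and sign do not depend on $x_i$. By the tower property, summing over $x_i$ gives~\eqref{pert} for $I\setminus\{i\}$. The same argument applies to the first position. Thus~\eqref{pert} is a consistent, translation-invariant family of positive probabilities.

Its kernel has memory at most $2K$ and differs from that of $\mu_0$ by $O(\theta^{3K})$ uniformly. The distance in $\cG$ is therefore $O(\theta^K)$.
\end{proof}

From now on, for given $v$, let $x\in A^m$ have law $\mu_0$, and put $B=B(x,v)$ and $u=-\log\mu_0(B)$. Given $x$, let $y,y',y^1,y^2,\dots$ be independent with law $\mu_0(\cdot\mid B)$. By~\eqref{ball},
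\begin{equation}\label{dom}
\mu_0(\cdot\mid B)\le C\mu_0(\cdot\mid x_1^t).
\end{equation}
So, given $(x,v)$, the nonnegative variables $\ell(x,y)-t$ and $\ell(y,y')-t$ have uniformly exponential tails.

For a function $F$ on $A^m\times A^m$, put
$$
\cI(F,\chi)=\int_0^{m+L}\EE_0\bigl[-2\chi'(u)F(x,y)+(\chi''+\chi')(u)F(y,y')\bigr]\,dv .
$$
Write $\partial=d/du$ and $\Delta=\partial^2-\partial$.

\begin{lemma}\label{key}
Let $\kappa_{q,d}(y,y')=1\{\ell(y,y')\ge d-2\}f_{q,d}(y)f_{q,d}(y')$, and let
\begin{equation}\label{F}
F(y,y')=\sum_{d_1,\dots,d_j}\ \prod_{q=1}^j\kappa_{q,d_q}(y,y'),
\end{equation}
where the sum is over pairwise separated windows $(1,d_1),\dots,(j,d_j)$. For every test function $\chi$, the quantity $\cI(F,\Delta^{j-1}\chi)$ is negligible, uniformly in $s_q=O(R)$ and $f_q=O(1)$.
\end{lemma}

\begin{proof}
Let $\bar\cU(\epsilon)$ be the average of $\cU_{\mu_\epsilon}(\chi)$ over the table. We evaluate its Taylor coefficient at $\epsilon_1^2\cdots\epsilon_j^2$ in two ways.

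On the cube $|\epsilon_q|\le\theta^{3K}$, Lemmas~\ref{test} and~\ref{source} give $|\bar\cU|\le m^{O(1)}\beta$. On this cube $\Lambda$ is a product of at most $m+1$ factors and equals $1+o(1)$. So derivatives of $\bar\cU$ of any fixed order are at most $m^{O(1)}$. Taking a second difference with step $\theta^{3K}$ in each variable bounds the coefficient by
$$
m^{O(1)}\bigl(\beta\theta^{-6jK}+\theta^{3K}\bigr),
$$
which is negligible.

For the second evaluation, write $\mu_\epsilon(B)=\mu_0(B)\,\Xi$, where $\Xi=\EE_0[\Lambda(y)\mid x]$. Re-expand the Taylor polynomial at $\Xi=1$ in powers of $\Xi$:
$$
\chi(u-\log\Xi)=\sum_{p=0}^{2j}\chi_p(u)\,\Xi^p+O(|\Xi-1|^{2j+1}).
$$
The $\chi_p$ are fixed linear combinations of derivatives of $\chi$. Applying $P(\Xi\,\partial/\partial\Xi)$ at $\Xi=1$, for a polynomial $P$ of degree at most $2j$, gives
\begin{equation}\label{symbol}
\sum_pP(p)\chi_p=P(-\partial)\chi .
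\end{equation}
Put $y^0=x$. Our coefficient equals $\sum_p\int\EE_0[\chi_p(u)C_p]\,dv$, where $C_p$ is the coefficient of $\epsilon_1^2\cdots\epsilon_j^2$ in the table average of $\prod_{l=0}^p\Lambda(y^l)$.

Call the tuple $(y^0,\dots,y^p)$ \emph{good} if the following conditions hold.
\begin{itemize}
\item[(a)] $\ell(y^l,y^{l'})\le t+R/2$ whenever $l\ne l'$.
\item[(b)] For all $l,l'$, if the $R$-block of $y^l$ ending at $i$ equals the $R$-block of $y^{l'}$ ending at $i'$, then $i=i'\le\ell(y^l,y^{l'})$.
\end{itemize}
A tuple fails to be good with probability $O(m^2e^{-cR})$. Indeed, by~\eqref{dom} we may replace $y^1,\dots,y^p$ by independent continuations of $x_1^t$. The bound for (a) is then immediate. For (b) with $i<i'$, reveal all strings one position at a time. Each letter of the later block must equal a letter already revealed, so the probability is at most $e^{-cR}$. For $i=i'>\ell(y^l,y^{l'})$, equal blocks must lie after the first disagreement, and hence after $t$. This again has probability at most $e^{-cR}$. Since $C_p$ and $F$ are at most $m^{O(1)}$, we may restrict attention to good tuples.

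Take a good tuple. For each $d$, divide the strings into classes according to their first $d-2$ letters. Within a class, the activity and sign of a window ending at $d$ agree. By (b), the signs belonging to distinct pairs ($d$, class) are independent. For a class in which $(q,d)$ is active, averaging over its sign gives the factor
$$
1+\epsilon_q^2\sum_{l<l'\text{ in the class}}f_{q,d}(y^l)f_{q,d}(y^{l'})+O(\epsilon_q^4).
$$
For a class with one element this factor is exactly $1$. So, by (a), only $d\le t+R/2+2$ matters.

For these $d$, the labels that determine activity lie in $x_1^t$. They are common to all strings, and are independent by (b). Thus the windows $(1,d_1),\dots,(j,d_j)$ are all active with probability
$$
\pi_*=\prod_{q}K^{-1}(1-j/K)^{s_q+R}\ge cK^{-j}
$$
if they are separated, and with probability $0$ otherwise. Therefore
$$
C_p=\pi_*\sum_{\text{separated}}\ \prod_q\ \sum_{l<l'}\kappa_{q,d_q}(y^l,y^{l'}).
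$$
In a nonzero term, every window except the last ends before $t$. For such a window, $\kappa_{q,d_q}(y^l,y^{l'})$ is the same for all $\binom{p+1}2$ pairs. Hence
$$
C_p=\pi_*\binom{p+1}2^{j-1}\sum_{l<l'}F(y^l,y^{l'}).
$$

Now restore the tuples that are not good, at a negligible cost. Given $x$, there are $p$ pairs distributed as $(x,y)$ and $\binom p2$ pairs distributed as $(y,y')$. By~\eqref{symbol}, the polynomials $\binom{p+1}2$, $p$ and $\binom p2$ correspond to the operators $\Delta/2$, $-\partial$ and $(\partial^2+\partial)/2$. So the coefficient is $2^{-j}\pi_*\,\cI(F,\Delta^{j-1}\chi)$, up to a negligible error. Since $\pi_*^{-1}\le m^{O(1)}$, the lemma follows.
\end{proof}

\subsection{Functions of the common prefix}
Call a function on words \emph{additive} if it has the form
$$
\Phi(w)=\sum_{K<d\le|w|}\gamma(w_{d-K}^d),\qquad \gamma=O(1).
$$
We show that $F$ in Lemma~\ref{key} can be any product of additive functions of the common prefix, apart from a local averaging at the end of that prefix.

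\begin{lemma}\label{weights}
For each pair $y,y'\in A^m$ there is a signed measure $\Pi_{y,y'}$ on words with the following properties.
\begin{itemize}
\item[(i)] It has total mass $1$ and bounded total variation. Every word $w$ in its support satisfies $\ell(y,y')\le|w|\le\ell(y,y')+2$, and agrees with $y$ and $y'$ except possibly in its last two letters.
\item[(ii)] Put $\Pi\Phi(y,y')=\int\Phi\,d\Pi_{y,y'}$. Let $J$ be fixed, and let $\Phi$ be a nonempty product of at most $J+1$ additive functions. Then $\cI(\Pi\Phi,\Delta^J\chi)$ is negligible for every test function $\chi$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a letter $a_0$, and put
$$
e_i=1\{x_i=a_0\}-\mu_0(x_i=a_0\mid x_{i-r}^{i-1}),\qquad
\tilde e_i=1\{x_i=a_0\}-\mu_0(x_i=a_0\mid x_{i+1}^{i+r}).
$$
The moduli of these functions lie between two positive constants. For a function $\gamma$ on $A^b$ with $b>K$, define
$$
W_0\gamma=e_b\,\frac{\EE_0[\gamma\mid x_1^{b-1}]}{\EE_0[e_b^2\mid x_1^{b-1}]},\qquad
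W_1\gamma=\frac{\gamma-e_bW_0\gamma}{e_{b-1}} .
$$
Then $\gamma=e_bW_0\gamma+e_{b-1}W_1\gamma$, and both $W_i\gamma$ have zero mean given $x_1^{b-1}$. The operators $W_i$ act on the last letter, with bounded coefficients depending on the last $r+2$ letters.

Reversing time gives operators $\tilde W_0,\tilde W_1$ acting on the first letter, with $\gamma=\tilde e_1\tilde W_0\gamma+\tilde e_2\tilde W_1\gamma$. Operations at opposite ends commute. So, for $i,i'\in\{0,1\}$, the functions
$$
f_{ii'}=\tilde e_{1+i'}\,e_{b-i},\qquad f^*_{ii'}=\tilde W_{i'}W_i\gamma
$$
are centered. Moreover, $f^*_{ii'}$ has zero mean given $x_1^{b-1}$, and also given $x_2^b$.

Expression~\eqref{F} is linear in each tensor square $f_q\otimes f_q$. By polarization, Lemma~\ref{key} remains true when this square is replaced by
\begin{equation}\label{polar}
\tfrac12\sum_{i,i'}\bigl(f_{ii'}\otimes f^*_{ii'}+f^*_{ii'}\otimes f_{ii'}\bigr),
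\end{equation}
formed from an arbitrary bounded function $\gamma=\gamma_q$ on $A^{K+s_q+1}$.

After this replacement, a window not contained in $[1,m]$ contributes zero, since the conditional expectation of $f^*_{ii'}$ vanishes. On two words $w,w'\in A^b$ that agree except possibly in the last two letters, \eqref{polar} equals
$$
\tfrac12\sum_{i=0}^1\bigl(e_{b-i}(w)\,W_i\gamma(w')+e_{b-i}(w')\,W_i\gamma(w)\bigr)
=\sum_{a,a'\in A}c(a,a')\,\gamma(w_1^{b-2}aa').
$$
For $w=w'$ this is $\gamma(w)$. In general, the coefficients $c(a,a')$ are bounded. They depend only on the last $r+2$ letters of $w$ and $w'$, and not on $\gamma$ or $b$. Let $c_d(a,a')$ be these coefficients for the letters of $y,y'$ ending at position $d$.

With $\ell=\ell(y,y')$, define
$$
\Pi\Phi(y,y')=\Phi(y_1^\ell)+\sum_{d=\ell+1}^{\min(\ell+2,m)}\ \sum_{a,a'}c_d(a,a')\bigl[\Phi(y_1^{d-2}aa')-\Phi(y_1^{d-2}a)\bigr],
$$
omitting terms with $d\le K$. This satisfies (i).

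Consider a function of the form
\begin{equation}\label{sep}
\Phi(w)=\sum_{\substack{\text{separated windows}\\ \text{inside }[1,|w|]}}\ \prod_{q=1}^j\gamma_q(w_{d_q-K-s_q}^{d_q}).
\end{equation}
The polarized expression~\eqref{F} is exactly $\Pi\Phi$. Indeed, the terms with all $d_q\le\ell$ give $\Phi(y_1^\ell)$. The terms whose last window ends at $d\in\{\ell+1,\ell+2\}$ give the corresponding brackets, because the other windows end before $d-R$. Since derivatives of test functions are test functions, (ii) holds for~\eqref{sep} whenever $j\le J+1$.

Finally, expand a product of at most $J+1$ additive functions as a sum over tuples of positions. Sort each tuple, and cut it into clusters at the gaps exceeding $R$. Fix the partition of the factors into clusters and the relative positions within each cluster. There are $R^{O(1)}$ such choices. A cluster of diameter $s_q$ contributes a bounded function $\gamma_q$ of $K+s_q+1$ letters. The condition on the gaps between clusters says precisely that their windows are separated. So the product is a sum of $R^{O(1)}\le m^{O(1)}$ functions of the form~\eqref{sep}, which proves (ii).
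\end{proof}

\section{Bias of the Entropy Estimator}\label{Est}

We now prove the main result. It does not require $\alpha$ to be symmetric.

\begin{theorem}\label{main}
For every nonempty open set $\cO\subset\cG$ and every $L$, there is a constant $C$ with the following property. Let $m\ge C$, $N\ge m^C$ and $1\le k\le m^2$ be integers, and let $\alpha$ be any function on $A^m\times A^m$ with distortion $L$. Then there are a Markov measure $\mu\in\cO$ and an integer $n\in[N,N^2]$ such that
$$
\bigl|\EE_\mu\eta_n^{(k,m)}-1/h(\mu)\bigr|\ge m^{-C}.
$$
\end{theorem}

\begin{proof}
Otherwise there is a sequence satisfying~\eqref{hyp}, and the results of Section~\ref{NN} apply.

\emph{Choice of weights.} We would like to use polynomials in $S(w)$ in Lemma~\ref{weights}. Additive functions miss the contribution of the first $K$ letters, so we first make that contribution almost constant.

The values of $S$ on $A^K$ lie in $O(K)$ unit intervals. One of them, say $[X,X+1)$, has probability at least $c/K$. Single words in $A^K$ have negligible probability. Hence there is a set
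$$
E\subset\{w\in A^K:X\le S(w)<X+1\},\qquad m^{-3}\le\mu_0(E)\le2m^{-3}.
$$
The functions
$$
Z(w)=\sum_{K<d\le|w|}\phi(w_{d-r}^d),\qquad
Y(w)=\sum_{K<d\le|w|}\bigl(1_E(w_{d-K}^{d-1})-1_E(w_{d-K+1}^d)\bigr)
$$
are additive, and the second sum telescopes. For $|w|\ge K$, the function $\Theta=(Y+Y^2)/2$ is therefore the indicator that the first $K$-block of $w$ is in $E$ and the last one is not. By Lemma~\ref{lattice},
\begin{equation}\label{phase}
e^{\ii\omega Z(w)}=1,\qquad\text{and}\qquad S(w)=X+Z(w)+O(1)\quad\text{if }w_1^K\in E .
\end{equation}

Put $\zeta=u-X-Z(w)$. Fix integers $0\le b<J$, and let
$$
H(u,w)=\Theta(w)\,\Delta^J\bigl[\zeta^be^{\ii\omega\zeta}G(u)\bigr].
$$
By the first relation in~\eqref{phase}, $H$ is a sum of terms $\Theta(w)Z(w)^{i}\Delta^J\chi(u)$, where $0\le i\le b$ and $\chi$ is a test function. By Lemma~\ref{weights}, the quantity
\begin{equation}\label{zero}
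\int_0^{m+L}\EE_0\Bigl[-2\int\partial H(u,\cdot)\,d\Pi_{x,y}+\int(\partial^2+\partial)H(u,\cdot)\,d\Pi_{y,y'}\Bigr]dv
\end{equation}
is negligible.

\emph{Normalization.} If $t(v)<2K+2$, then $u=o(T)$. This range contributes a negligible amount to~\eqref{zero}, and we omit it from all integrals below. All words $w$ that remain begin with $x_1^K$. Put
$$
\cN=\int\EE_0\bigl[1_E(x_1^K)G(u)\bigr]\,dv .
$$
By Lemma~\ref{test}, $m\ge1.9\,T/h$. Since $K=o(T)$, the conditional probability of $S(x_1^m)\ge1.8\,T$, given $x_1^K$, tends to $1$ uniformly. On this event, \eqref{ball} gives $\int G(u)\,dv\ge c\sqrt T$. Thus
$$
\cN\ge c\sqrt T\,\mu_0(E),
$$
and~\eqref{zero} is $o(\cN)$.

Suppose that $x_1^K\in E$. By~\eqref{ball}, \eqref{phase} and Lemma~\ref{weights}(i), we have $|\zeta|\le C(1+\ell-t)$ on the support of $\Pi$, where $\ell$ is $\ell(x,y)$ or $\ell(y,y')$ as appropriate. By~\eqref{dom}, this bound has a uniformly bounded exponential moment given $(x,v)$. Therefore the functions
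\begin{align*}
\mathcal A_m(z)&=\cN^{-1}\int\EE_0\Bigl[1_E(x_1^K)G(u)\int e^{z\zeta}\,d\Pi_{x,y}\Bigr]dv,\\
\mathcal B_m(z)&=\cN^{-1}\int\EE_0\Bigl[1_E(x_1^K)G(u)\int e^{z\zeta}\,d\Pi_{y,y'}\Bigr]dv
\end{align*}
are analytic and uniformly bounded in a fixed strip $|\Re z|<c$. They do not depend on $b$ or $J$, and both equal $1$ at $z=0$. By Montel's theorem, along a subsequence they converge locally uniformly to analytic functions $\mathcal A,\mathcal B$ with $\mathcal A(0)=\mathcal B(0)=1$.

\emph{Passage to the limit.} We make two changes in~\eqref{zero}, each at a cost of $o(\cN)$.

First, we discard the terms in which $G$ is differentiated. For $p\ge1$, \eqref{ball} gives $\int|G^{(p)}(u)|\,dv=O(1)$ for each $x$. By the conditional moment bound, these terms contribute $O(\mu_0(E))=o(\cN)$.

Second, we replace $\Theta(w)$ by $1_E(x_1^K)$. Let $E'$ be the set of prefixes of length $K-2$ of words in $E$, so that $\mu_0(E')\le C\mu_0(E)$. The replacement matters only if $y_1^K\in E$ and a block from $E'$ occurs in $y$ after position $K$. For each $v$, this has probability $O(m\,\mu_0(E)^2)$, by~\eqref{dom} and the Markov property. Its integral over $v$ is $O(\mu_0(E)/m)=o(\cN)$. The Cauchy--Schwarz inequality and the moment bound give the required estimate.

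Now $\zeta^be^{z\zeta}=(d/dz)^be^{z\zeta}$ and $\partial e^{z\zeta}=ze^{z\zeta}$. Dividing~\eqref{zero} by $\cN$ and passing to the limit, we obtain
$$
\Bigl(\frac d{dz}\Bigr)^b\Bigl[z(z^2-z)^J\bigl((z+1)\mathcal B(z)-2\mathcal A(z)\bigr)\Bigr]_{z=\ii\omega}=0
\qquad(0\le b<J).
$$
The factor $z(z^2-z)^J$ is nonzero at $\ii\omega$, and $J$ is arbitrary. So $(z+1)\mathcal B(z)-2\mathcal A(z)$ has a zero of infinite order at $\ii\omega$, and vanishes throughout the strip. But its value at $z=0$ is $-1$. This is a contradiction.
\end{proof}

Combining Theorems~\ref{upper} and~\ref{main} determines the best possible bias up to a power.

\begin{corollary}\label{minimax}
Fix $\cK$, $k$, $L\ge L_0$ and $a>1$. There are $c,C>0$ such that, for all large $N$ and $C_0\log N\le m\le(\log N)^a$,
$$
(\log N)^{-C}\le\inf_\alpha\ \sup_{\mu\in\cK}\ \max_{N\le n\le N^2}\bigl|\EE_\mu\eta_n^{(k,m)}-1/h(\mu)\bigr|\le(\log N)^{-c}.
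$$
The infimum is over all symmetric $\alpha$ on $A^m\times A^m$ with distortion $L$.
\end{corollary}

A power law also fails when its constants are allowed to depend on the source.

\begin{corollary}\label{generic}
Fix $k$ and $L$. For each $m\in\NN$, let a metric on $A^m$ with distortion $L$ be given, for example the truncation of a fixed metric from~\cite{TK}. Then for every $\mu$ in a dense $G_\delta$ subset of $\cG$, there are no constants $c,c_1,c_2>0$ such that
$$
\bigl|\EE_\mu\eta_n^{(k,m)}-1/h(\mu)\bigr|\le c_1n^{-c}\qquad\text{for all large $n$ and all }m\ge c_2\log n .
$$
\end{corollary}

\begin{proof}
Let $m_N=\lceil\log^2N\rceil$. Let $\cO_N$ be the set of sources whose bias, with $m=m_N$, exceeds $\exp(-(\log\log N)^2)$ in modulus for some $n\in[N,N^2]$. This set is open. By Theorem~\ref{main}, the union $\bigcup_{N\ge N_0}\cO_N$ is dense for every $N_0$. By Baire's theorem, the sources lying in infinitely many $\cO_N$ form a dense $G_\delta$ set. None of them satisfies a bound of the stated form.
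\end{proof}

\section{Conclusion}

A weak metric of bounded distortion can remove the bias of the nearest-neighbor estimator for any one H\"older Gibbs source. Over a H\"older ball, with strings of logarithmic length and sample sizes $N\le n\le N^2$, it can reduce the bias to a negative power of $\log N$ and no further. Since the mean squared error is at least the squared bias, such a choice of metric cannot give efficiency $O(n^{-c})$ on any open set of sources.

The lower bound concerns metrics that are chosen before sampling and are held fixed, together with $k$ and $m$, over this range of sample sizes. It does not cover a metric fitted to the whole sample, a metric redesigned for each $n$, or unbounded distortion. The metrics of Section~\ref{Met} need not belong to the particular family of~\cite{TK}. The constant $C$ in Theorem~\ref{main} comes from a compactness argument, and the optimal exponent in Corollary~\ref{minimax}, as a function of $L$ and $\cK$, remains to be found.

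\end{document}
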